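# The Critical Condition Number of the Kernel in Bregman–Popov Methods for Shift-Invariant Linear Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bregman versions of Popov's method let the user choose a convex kernel. We ask how far from Euclidean this kernel may be. We consider the fixed-stepsize and self-adaptive algorithms of Jolaoso, Aphane and Khan on solvable unconstrained problems $Ax+q=0$, where $A$ is a bounded linear monotone operator on a real Hilbert space. An integral test on $A$ defines a number $\kappa_A\in[1,\infty]$. Under the usual stepsize restrictions, both algorithms converge in norm for every smooth strongly convex kernel with condition number below $\kappa_A$. If $A$ is shift-invariant, as convolution filters are, this threshold is exact. For every larger bound on the condition number and every stepsize, there are a kernel and starting points for which the iterates stay away from the solution set and, unless the solution is unique, have no weak limit. Every value in $[1,\infty]$ occurs as a threshold. For bilinear games, $\kappa_A$ is $1$ or $\infty$, and the gaps in the spectrum decide which.

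**Keywords:** Bregman distance; Popov's method; variational inequalities; condition number; strong convergence; counterexample

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. The variational inequality problem is to

$$\text{find } x\in C \text{ such that } \langle Fx,y-x\rangle\ge 0\quad\forall y\in C. \tag{1}$$

We write $\mathrm{Sol}$ for its solution set.

Korpelevich's extragradient method [1] uses two projections and two values of $F$ per iteration. Popov [2] saved one evaluation, and Censor et al. [3] replaced one projection by a projection onto a half-space. Malitsky and Semenov [4] combined the two savings, and Bregman versions followed in [5,6]. Jolaoso, Aphane and Khan [7] studied the scheme

$$a_{n+1}=\Pi_{T_n}\nabla f^*(\nabla f(a_n)-\lambda_nFb_n),\qquad b_{n+1}=\Pi_C\nabla f^*(\nabla f(a_{n+1})-\lambda_{n+1}Fb_n), \tag{2}$$

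with fixed and with self-adaptive stepsizes. Here $f$ is a strongly convex function, called the kernel, $\Pi$ is the Bregman projection, and $T_n\supseteq C$ is a half-space or the whole space. They state weak convergence for pseudomonotone, Lipschitz, weakly sequentially continuous operators. Their experiments, including one in signal processing, use affine operators $Fx=Ax+q$.

A notable feature of [7] is that $\nabla f$ is not assumed weakly sequentially continuous. The general theory uses that assumption, or a substitute, to show that the weak cluster point is unique [8,9]. This raises a question: for a given affine problem, how much freedom is there in choosing $f$?

We answer it for $C=H$ and shift-invariant $A$. In Section 2 we attach an index $\rho(A)\in[0,1]$ to every bounded linear monotone operator, and we put

$$\kappa_A=\left(\frac{1+\sqrt{1-\rho(A)^2}}{\rho(A)}\right)^2,\qquad \kappa_A=\infty\ \text{ if }\rho(A)=0. \tag{3}$$

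For solvable problems with $C=H$, we prove the following.

- With stepsizes in a range containing that of [7], every kernel with condition number below $\kappa_A$ gives convergence in norm (Theorem 1).
- If $A$ is shift-invariant and $\kappa>\kappa_A$, then for each stepsize some kernel with condition number at most $\kappa$ destroys norm convergence. If the solution is not unique, it destroys weak convergence too (Theorem 2). Hence the weak convergence theorems of [7] need an additional hypothesis.
- There are two-channel filters with any prescribed $\kappa_A\in(1,\infty)$. For a bilinear game with singular values $\exp(-\beta^k)$, we have $\kappa_A=1$ if $1<\beta<2$ and $\kappa_A=\infty$ if $\beta\ge2$ (Section 4).

In Euclidean geometry, linear problems are the benign case: asymptotically regular linear nonexpansive iterations converge in norm [10]. The failures of norm convergence found by Hundal [11] and by Bauschke and Tung [12,13] involve nonlinear maps. As in [12,13], our orbit follows a curve on the unit sphere whose correlations decay. The nonconvergent mirror iterations in [14,15] are finite-dimensional and use kernels on constrained domains. Our kernels are finite everywhere and have Lipschitz gradients.

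The closest work in method is that of Kharitenko and Scherer [16]. They show that a frequency-domain test for the finite gain of a stable finite-dimensional system with a slope-restricted nonlinearity becomes exact when the system is replaced by many copies of itself. We also pair a frequency-domain inequality, in the tradition of [17], with a construction that uses many copies. Here, however, the orbits are always bounded, and failure comes from a passage through infinitely many frequencies tending to zero. Prescribing an orbit and then interpolating a convex function is an idea from performance estimation [18,19]. We know of no earlier determination of the critical condition number for an individual operator.

Section 2 contains the definitions and the tools we quote. Section 3 proves the two theorems, Section 4 computes $\kappa_A$ in examples, and Section 5 lists what remains open.

## 2. Preliminaries

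Throughout, $A:H\to H$ is bounded, linear and monotone, that is, $\langle Ax,x\rangle\ge0$ for all $x$. Monotonicity gives $\ker A=\ker A^*$, so $(\ker A)^\perp=\overline{\operatorname{ran}}\,A$. We extend $A$ to the complexification $H_{\mathbb C}$, whose inner product $(\cdot,\cdot)$ is linear in the first variable. The letter $K$ denotes constants that may change from line to line.

**Definition 1.** A kernel $f:H\to\mathbb R$ is *admissible* with modulus $\sigma>0$ if it is Fréchet differentiable and $\sigma$-strongly convex, and $\nabla f$ is uniformly continuous on bounded sets. If moreover $\nabla f$ is $\kappa\sigma$-Lipschitz, we write $f\in\mathcal K(\sigma,\kappa)$ and say that $f$ has condition number at most $\kappa$.

The Bregman distance $\Delta_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ is at least $\frac\sigma2\|x-y\|^2$ and satisfies

$$\langle\nabla f(x)-\nabla f(y),x\rangle=\Delta_f(0,x)-\Delta_f(0,y)+\Delta_f(x,y). \tag{4}$$

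If $f\in\mathcal K(\sigma,\kappa)$ and $\nabla f(0)=0$, then the cocoercivity of $\nabla f-\sigma\,\mathrm{Id}$ gives the standard inequality

$$\|\nabla f(x)\|^2+\kappa\sigma^2\|x\|^2\le(1+\kappa)\sigma\langle\nabla f(x),x\rangle. \tag{5}$$

**Definition 2.** Let $0<c\le1$ and $t>0$. A unit vector $z\in H_{\mathbb C}$ is a *$(c,t)$-test vector* if

$$\|Az\|\ge1/t\qquad\text{and}\qquad|(Az,z)|\ge c\|Az\|.$$

Put $e(z)=\operatorname{Re}(Az,z)+\|Az\|^2$ and define

$$d_A(c,t)=\inf\big(\{1\}\cup\{e(z):z\text{ is a }(c,t)\text{-test vector}\}\big),$$

$$\rho(A)=\sup\Big\{c\in(0,1]:\int_1^\infty d_A(c,t)\,dt<\infty\Big\},\qquad\sup\emptyset=0.$$

The function $d_A$ is nondecreasing in $c$ and nonincreasing in $t$. Informally, it is the least energy lost per step by a motion that can be reached within $t$ steps. The quotients $(Az,z)/\|Az\|$ form the normalized numerical range of $A$ [20].

Let $\varphi(\kappa)=2\sqrt\kappa/(1+\kappa)$, the constant in Kantorovich's inequality. It decreases from $1$ to $0$ on $[1,\infty]$, and (3) says that $\varphi(\kappa_A)=\rho(A)$.

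**Definition 3.** The operator $A$ is *shift-invariant* if it commutes with a sequence of linear isometries $U_j:H\to H$ such that $U_jx\rightharpoonup0$ for every $x\in H$.

Translations show that bounded convolution operators on $\ell^2(\mathbb Z^d)$ and $L^2(\mathbb R^d)$, with any number of channels, are shift-invariant.

**Lemma 1** ([21, Theorem 2.4]). *Let $0<m<M$. Let $v_n\in H$ be distinct, and let $b_n\in H$ and $h_n\in\mathbb R$. Suppose that, for all $l\neq n$,*

$$\mathcal S(l,n):=h_n-h_l-\langle b_l,v_n-v_l\rangle-\frac m2\|v_n-v_l\|^2-\frac{\|b_n-b_l-m(v_n-v_l)\|^2}{2(M-m)}\ge0. \tag{6}$$

*Then there is an $m$-strongly convex $h:H\to\mathbb R$ with $M$-Lipschitz gradient such that $\nabla h(v_n)=b_n$ for all $n$.*

This is the cited convex extension theorem, applied with constant $M-m$ to the values $h_n-\frac m2\|v_n\|^2$ and the gradients $b_n-mv_n$.

## 3. Main Results

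**Assumption 1.**

- **(A1)** $C=H$ and $Fx=Ax+q$, where $A$ is bounded, linear and monotone.
- **(A2)** The set $\mathrm{Sol}=\{x:Fx=0\}$ is nonempty.

Under (A1), both projections in (2) are the identity. Starting from $a_0,b_0\in H$, the iteration is

$$\nabla f(a_{n+1})=\nabla f(a_n)-\lambda_nFb_n,\qquad\nabla f(b_{n+1})=\nabla f(a_{n+1})-\lambda_{n+1}Fb_n. \tag{7}$$

**Algorithm BPMFS** uses $\lambda_n=\lambda_0>0$ for all $n$.

**Algorithm BPMSAS** uses $\lambda_1=\lambda_0>0$, a parameter $\alpha>0$, and

$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\alpha\|b_n-b_{n-1}\|}{\|Fb_n-Fb_{n-1}\|}\Big\},\qquad n\ge1. \tag{8}$$

The quotient is read as $+\infty$ when its denominator vanishes. These are the algorithms of [7], with rule (8) in the form used in its convergence proof.

### 3.1. Strong Convergence below the Critical Condition Number

In this subsection Assumption 1 holds, $f$ is admissible with modulus $\sigma$, and

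$$\lambda_0\|A\|<\sigma/2\ \text{ for BPMFS},\qquad\alpha<\sigma/2\ \text{ for BPMSAS}. \tag{S}$$

The ranges in [7] have $\sqrt2-1$ in place of $1/2$.

Let $x^*$ minimize $\Delta_f(\cdot,a_0)$ over $\mathrm{Sol}$. After translating $H$ and subtracting a linear function from $f$, we may assume that $x^*=0$, $q=0$ and $\nabla f(0)=0$. Put $u_n=\nabla f(a_n)$ and $v_n=\nabla f(b_n)$. The optimality of $x^*$ gives $u_0\in(\ker A)^\perp=\overline{\operatorname{ran}}\,A$.

The first lemma uses the Lyapunov function of Malitsky and Tam [22].

**Lemma 2.** *The sequences $\{b_n\}$, $\{u_n\}$, $\{v_n\}$ are bounded, $u_n-v_n\to0$, and $\Delta_f(0,b_n)$ converges. Moreover,*

$$\sum_n\big(\langle Ab_n,b_n\rangle+\|b_{n+1}-b_n\|^2\big)<\infty.$$

**Proof.** In both algorithms $\lambda_n$ is nonincreasing with a limit $\lambda>0$. Put $\beta_n=b_n-b_{n-1}$. By (S) and (8), there is $\theta<\sigma/2$ such that $\lambda_n\|A\beta_n\|\le\theta\|\beta_n\|$ for large $n$. From (7),

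$$v_{n+1}-v_n=-\lambda_{n+1}Ab_{n+1}+\lambda_{n+1}A\beta_{n+1}-\lambda_nA\beta_n,\qquad n\ge1. \tag{9}$$

Let $\Gamma_n=\Delta_f(0,b_n)-\lambda_n\langle A\beta_n,b_n\rangle+\frac\theta2\|\beta_n\|^2$. For large $n$ we have $\Gamma_n\ge\frac{\sigma-\theta}2\|b_n\|^2$. Take the inner product of (9) with $b_{n+1}$. Using (4) and $\lambda_n|\langle A\beta_n,\beta_{n+1}\rangle|\le\frac\theta2(\|\beta_n\|^2+\|\beta_{n+1}\|^2)$, we obtain

$$\Gamma_{n+1}\le\Gamma_n-\lambda\langle Ab_{n+1},b_{n+1}\rangle-\Big(\frac\sigma2-\theta\Big)\|\beta_{n+1}\|^2.$$

Hence $\{b_n\}$ is bounded, the series converges, and $\Delta_f(0,b_n)$ converges. By the uniform continuity of $\nabla f$ on bounded sets, $\{v_n\}$ is bounded and $v_{n+1}-v_n\to0$. Then (9) gives $Ab_n\to0$, so $u_n-v_n=\lambda_nAb_{n-1}\to0$. $\square$

For $0<c\le1$ and $\mu>0$, define on $H_{\mathbb C}\times H_{\mathbb C}$

$$\Psi(u,x)=\operatorname{Re}(u,x)-\frac c2\big(\mu^{-1}\|u\|^2+\mu\|x\|^2\big).$$

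**Lemma 3.** *Let $\{u_n\}$ and $\{x_n\}$ be bounded sequences in $H$ such that $u_0\in\overline{\operatorname{ran}}\,A$, $u_{n+1}=u_n-Ax_n$, and*

$$\sum_n\big(\langle Ax_n,x_n\rangle+\|x_{n+1}-x_n\|^2\big)<\infty.$$

*If $\liminf\Psi(u_n,x_n)>0$, then $\int_1^\infty d_A(c,t)\,dt<\infty$.*

**Proof.** Adding one small vector to all $u_n$, we may assume $u_0=-Ay$ for some $y$. Placing the pair $(u,x)=(0,y)$ in front of the sequences, we may then assume $u_0=0$. Thus $u_n=-AS_n$, where $S_n=\sum_{j<n}x_j$ and $\|S_n\|\le Kn$.

The function $|x|_A=\langle Ax,x\rangle^{1/2}$ is a seminorm. Hardy's inequality gives $\sum_{n\ge1}|S_n/n|_A^2\le4\sum_{n\ge0}|x_n|_A^2$. Hence the numbers

$$\epsilon_n=|x_n|_A^2+|S_n/n|_A^2+\|x_{n+1}-x_n\|^2+n^{-2},\qquad n\ge1,$$

are summable.

We first remove the early part of the orbit. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. For $T\ge2$, put $\chi_n=\chi(n/T)$ and

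$$u_n'=\chi_nu_n,\qquad x_n'=\chi_{n+1}S_{n+1}-\chi_nS_n=\chi_{n+1}x_n+(\chi_{n+1}-\chi_n)S_n.$$

These sequences are bounded uniformly in $T$, agree with $u_n,x_n$ for $n\ge3T$, and satisfy $u'_{n+1}=u_n'-Ax_n'$. Also,

$$x'_{n+1}-x_n'=\chi_{n+2}(x_{n+1}-x_n)+2(\chi_{n+2}-\chi_{n+1})x_n+(\chi_{n+2}-2\chi_{n+1}+\chi_n)S_n.$$

Therefore $|x_n'|_A^2+\|x'_{n+1}-x'_n\|^2$ vanishes for $n\le T$ and is at most $K\epsilon_n$ for $n>T$, with $K$ independent of $T$.

Choose $\psi_0>0$ such that $\Psi(u_n,x_n)\ge\psi_0$ for large $n$, and take $T=\eta N$. The terms with $n<3T$ contribute $O(\eta N)$ to the sum below. So, for a fixed small $\eta>0$ and all large $N$,

$$\sum_ne^{-2n/N}\Psi(u_n',x_n')\ge\psi_0N/4. \tag{10}$$

On the circle $|\xi|=e^{-1/N}$, put $\hat u=\sum u_n'\xi^n$, $\hat x=\sum x_n'\xi^n$ and $s=\xi^{-1}-1$. Then

$$|s|\ge1/N,\qquad A\hat x=-s\hat u,\qquad\sum_n(x'_{n+1}-x'_n)\xi^n=s\hat x.$$

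At a point where $\Psi(\hat u,\hat x)>0$, we have

$$|(\hat u,\hat x)|>c\|\hat u\|\|\hat x\|,\qquad\frac{c\mu}2\|\hat x\|<\|\hat u\|<\frac{2\mu}c\|\hat x\|.$$

Thus $\hat x/\|\hat x\|$ is a $(c,2N/(c\mu))$-test vector. Moreover, $\Psi(\hat u,\hat x)\le\frac{2\mu}c\|\hat x\|^2$ and $\|A\hat x\|\le\frac{2\mu}c\|s\hat x\|$. It follows that

$$d_A\Big(c,\frac{2N}{c\mu}\Big)\Psi(\hat u,\hat x)\le K\big(\operatorname{Re}(A\hat x,\hat x)+\|s\hat x\|^2\big). \tag{11}$$

Where $\Psi(\hat u,\hat x)\le0$, inequality (11) holds by monotonicity. Averaging it over the circle and using Parseval's identity and (10), we get

$$N\,d_A\Big(c,\frac{2N}{c\mu}\Big)\le K\sum_{n>\eta N}e^{-2n/N}\epsilon_n\le K\sum_{n>\eta N}\frac Nn\,\epsilon_n.$$

Sum over all large $N=2^j$. Since $\sum_{2^j<n/\eta}2^j/n\le2/\eta$, the right-hand sides have a finite sum. As $d_A(c,\cdot)$ is nonincreasing, its integral is finite. $\square$

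**Theorem 1.** *Suppose that Assumption 1 and (S) hold, and that either*

1. *$f\in\mathcal K(\sigma,\kappa)$ with $\kappa<\kappa_A$, or*
2. *$\rho(A)=0$ and $f$ is admissible with modulus $\sigma$.*

*Then, for both algorithms and all starting points, $\{a_n\}$ and $\{b_n\}$ converge in norm to the Bregman projection $x^*$ of $a_0$ onto $\mathrm{Sol}$.*

**Proof.** We use the normalization above. Since $\|a_n-b_n\|\le\|u_n-v_n\|/\sigma\to0$, it suffices to show that $\Delta_f(0,b_n)\to0$. Suppose that its limit is positive. Then $\liminf\langle v_n,b_n\rangle>0$, because $\langle v_n,b_n\rangle\ge\Delta_f(0,b_n)$.

Put $x_n=\lambda_nb_n$ and $\lambda=\lim\lambda_n$. By Lemma 2 and $\sum|\lambda_{n+1}-\lambda_n|<\infty$, the sequences $\{u_n\}$ and $\{x_n\}$ are as in Lemma 3. Furthermore, $\Psi(u_n,x_n)-\Psi(v_n,\lambda b_n)\to0$.

In case 1, choose $c$ with $\rho(A)<c<\varphi(\kappa)$, and take $\mu=\sigma\sqrt\kappa/\lambda$. By (5),

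$$\Psi(v_n,\lambda b_n)\ge\lambda\Big(1-\frac c{\varphi(\kappa)}\Big)\langle v_n,b_n\rangle.$$

In case 2, take $\mu=1$. By boundedness, $\liminf\Psi(v_n,\lambda b_n)>0$ for small $c>0$.

In both cases Lemma 3 gives $\int_1^\infty d_A(c,t)\,dt<\infty$ for some $c>\rho(A)$, a contradiction. $\square$

### 3.2. Nonconvergence above the Critical Condition Number

We construct an orbit that hands its energy from each frequency to the next, lower one. We begin with a scalar model.

Fix $\varepsilon\in(0,1]$. Let $I=[1,1+\varepsilon]$ carry normalized Lebesgue measure, with variable $\nu$ and mean $\bar\nu$. We regard $\bigoplus_{j\ge1}L^2(I;\mathbb C)$ as a real Hilbert space.

Let $0<\delta<1/3$. Let $\zeta_k\ne0$ be complex numbers with nonnegative real and imaginary parts, such that $\omega_k=|\zeta_k|$ is nonincreasing and

$$\sum_{k\ge1}\frac{e_k}{\omega_{k+1}}\le\delta^2,\qquad e_k:=\operatorname{Re}\zeta_k+\omega_k^2. \tag{12}$$

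Then $\omega_k\le\delta^2$, $\omega_k\to0$, and $|\zeta_k-i\omega_k|\le2\operatorname{Re}\zeta_k\le2\delta^2\omega_k$.

Put $T_k=\lceil1/(\delta\omega_{k+1})\rceil$, $t_1=0$ and $t_{k+1}=t_k+T_k$. *Stage $k$* consists of the integers $n$ with $t_k\le n<t_{k+1}$. Fix a smooth nondecreasing $\Phi$ equal to $0$ on $(-\infty,1/3]$ and to $\pi/2$ on $[2/3,\infty)$. In stage $k$, set

$$r_k(n)=\cos\Phi\Big(\frac{n-t_k}{T_k}\Big),\qquad r_{k+1}(n)=\sin\Phi\Big(\frac{n-t_k}{T_k}\Big),\qquad r_j(n)=0\ \text{ for other }j. \tag{13}$$

For $n<0$ use the formulas of stage 1. Since $T_k\ge27$, the formulas of stage $k$ remain valid for two steps before and after that stage. Define

$$\begin{aligned}y_j(n)&=r_j(n)e^{-i\nu\omega_jn},&V_j(n)&=2y_j(n)-y_j(n-1),\\X_j(n)&=\frac{y_j(n)-y_j(n+1)}{\zeta_j},&E_j(n)&=X_j(n)-\nu V_j(n).\end{aligned} \tag{14}$$

We write $y(n)=(y_j(n))_j$, and similarly for the others. For $l<n$ with $l$ in stage $k$, put

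$$D(l,n)=D(n,l)=r_k(l)\min\{1,\omega_k(n-l)\}+\min\{1,\omega_{k+1}(n-l)\}. \tag{15}$$

**Lemma 4.** *There are $\gamma,K>0$, depending only on $\varepsilon$, with the following property. For all sufficiently small $\delta$, there are real numbers $G_n$ such that, for all distinct $l,n\ge0$ and $D=D(l,n)$:*

- *(a) $\gamma D\le\|V(n)-V(l)\|\le KD$;*
- *(b) $\|E(n)-E(l)\|+\|(V-y)(n)-(V-y)(l)\|\le K\delta D$;*
- *(c) $|G_n-G_l-\langle E(l),V(n)-V(l)\rangle|\le K\delta D^2$;*
- *(d) $\|y(n)\|=1$, $\|E(n)\|\le K\delta$, and $\|V(n)-y(n)\|\le K\omega_k$ for $n$ in stage $k$.*

**Proof.** Write $\partial Y(n)=Y(n+1)-Y(n)$.

*Step 1: sizes.* For $n$ in stage $k$, put $R_j(n)=r_j(n)+\omega_{k+1}/\omega_j$ if $j\in\{k,k+1\}$, and $R_j(n)=0$ otherwise. Thus $R_j\le2$.

The *envelope* of a sequence $Y$ is $\tilde Y_j(n)=e^{i\nu\omega_jn}Y_j(n)$. Say that $Y$ has *size $\theta$* if, for every $k$ and every $n$ in stage $k$, we have $Y_j(n)=Y_j(n+1)=0$ for $j\notin\{k,k+1\}$ and, pointwise in $\nu$,

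$$|\tilde Y_j(n)|\le\theta R_j(n),\qquad|\partial\tilde Y_j(n)|\le\theta\omega_{k+1}.$$

Since $\nu\le2$, such a sequence satisfies

$$\|Y_j(n)\|\le\theta R_j(n),\qquad\|\partial Y_j(n)\|\le3\theta\omega_jR_j(n). \tag{16}$$

The first and second differences of the functions in (13) are $O(\delta\omega_{k+1})$ and $O(\delta^2\omega_{k+1}^2)$. Hence the envelope $r_j(n)$ gives size $K$, while the envelopes $\partial r_j(n)/\omega_j$ and $\partial r_j(n-1)/\omega_j$ give size $K\delta$. Put $Z_j=(V_j-y_j)/\omega_j$. Then

$$\tilde Z_j(n)=\frac{1-e^{i\nu\omega_j}}{\omega_j}r_j(n)+e^{i\nu\omega_j}\frac{\partial r_j(n-1)}{\omega_j},\qquad\tilde X_j(n)=\frac{1-e^{-i\nu\omega_j}}{\zeta_j}r_j(n)-e^{-i\nu\omega_j}\frac{\partial r_j(n)}{\zeta_j}.$$

The coefficients do not depend on $n$, and $(1-e^{-i\nu\omega_j})/\zeta_j=\nu+O(\delta)$. Therefore $y,Z,X,V$ have size $K$, and $V-y$ and $E$ have size $K\delta$. This gives (d).

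*Step 2: an energy identity.* We have $\partial V_j=-\zeta_jX_j+\omega_j\partial Z_j$. By (16),

$$\langle X_j,\partial V_j\rangle=-\operatorname{Re}\zeta_j\,\|X_j\|^2+O(\omega_j^2R_j^2)=O(e_jR_j^2).$$

Similarly,

$$\langle\nu V_j,\partial V_j\rangle=\tfrac12\partial\langle\nu V_j,V_j\rangle+O(\omega_j^2R_j^2),\qquad\langle\nu V_j,V_j\rangle=\bar\nu r_j^2+O(\delta R_j^2).$$

The number $R_j(p)$ is nonzero for at most $2T_j$ values of $p$. Hence, for $l<n$,

$$\sum_{p=l}^{n-1}\langle E_j(p),\partial V_j(p)\rangle=\frac{\bar\nu}2\big(r_j(l)^2-r_j(n)^2\big)+O\Big(\delta R_j(l)^2+\delta R_j(n)^2+e_jT_j\max_{p\ge l}R_j(p)^2\Big). \tag{17}$$

Define $G_n=\sum_{p=0}^{n-1}\langle E(p),\partial V(p)\rangle$. We have $\sum_jr_j^2=1$, and $\sum_je_jT_j\le2\delta$ by (12). Summing (17) over $j$ therefore gives $|G_n-G_l|\le K\delta$.

*Step 3: upper bounds.* Let $l<n$, with $l$ in stage $k$. The expression inside the absolute value in (c) equals $\sum_j\mathcal R_j$, where

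$$\mathcal R_j=\sum_{p=l}^{n-1}\langle E_j(p)-E_j(l),\partial V_j(p)\rangle.$$

We show that this sum is $O(\delta D^2)$, and that $\|Y(n)-Y(l)\|\le K\theta D$ whenever $Y$ has size $\theta$.

If $n-l>1/\omega_{k+1}$, then $D\ge1$, and both claims follow from (16) and Step 2.

Now let $n-l\le1/\omega_{k+1}$. Only $j\in\{k,k+1,k+2\}$ can contribute, and $R_k(p)\le R_k(l)$ for $p\ge l$. Suppose that $j\ge k+1$, or that $j=k$ and $n-l\le1/\omega_k$. Then (15) and (16) give

$$\sum_{p=l}^{n-1}\|\partial Y_j(p)\|\le6\theta D.$$

This bounds $\|Y_j(n)-Y_j(l)\|$. Applied to $E$ and $V$, it also gives $|\mathcal R_j|\le K\delta D^2$.

It remains to treat $j=k$ when $1/\omega_k<n-l\le1/\omega_{k+1}$. Here

$$R_k(l)\le r_k(l)+\omega_{k+1}(n-l)=D,$$

so $\|Y_k(p)\|\le\theta D$ for all $p\ge l$. Also,

$$0\le r_k(l)^2-r_k(n)^2\le Kr_k(l)\,\delta\omega_{k+1}(n-l)\le K\delta D^2.$$

Thus the sum (17) and the product $\langle E_k(l),V_k(n)-V_k(l)\rangle$ are both $O(\delta D^2)$. Their difference is $\mathcal R_k$.

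This proves (b), the upper bound in (a), and (c) for $l<n$. The expressions in (c) for $(l,n)$ and $(n,l)$ add up to $\langle E(n)-E(l),V(n)-V(l)\rangle=O(\delta D^2)$. So (c) holds in both orders.

*Step 4: the lower bound.* Let $\psi(s)$ be the mean of $\cos(\nu s)$ over $I$. It is continuous, is less than $1$ for $s\ne0$, tends to $0$ at infinity, and has $\psi''(0)<0$. Hence $\psi(s)\le1-\gamma_0\min\{1,s^2\}$ for some $\gamma_0\in(0,1]$.

Let $l<n$, with $l$ in stage $k$, and put $\mu_j=\min\{1,\omega_j(n-l)\}$. Then

$$\begin{aligned}\|y(n)-y(l)\|^2&=\sum_j\big(r_j(l)^2+r_j(n)^2-2r_j(l)r_j(n)\psi(\omega_j(n-l))\big)\\&\ge\gamma_0\big(r_k(l)^2\mu_k^2+r_{k+1}(l)^2\mu_{k+1}^2\big)\\&\ge\gamma_0\max\{r_k(l)\mu_k,\ \mu_{k+1}\}^2\ge\gamma_0D^2/4.\end{aligned}$$

Together with (b), this gives (a) with $\gamma=\sqrt{\gamma_0}/4$ when $\delta$ is small. $\square$

**Theorem 2.** *Suppose that Assumption 1 holds and that $A$ is shift-invariant. Let $\kappa>\kappa_A$, and let $\sigma,\lambda_0,\alpha>0$ be arbitrary. Then there are $f\in\mathcal K(\sigma,\kappa)$ and $a_0,b_0\in H$ for which BPMFS and BPMSAS generate the same bounded sequences, with*

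$$a_n-b_n\to0\qquad\text{and}\qquad\inf_n\operatorname{dist}(b_n,\mathrm{Sol})>0.$$

*If $\mathrm{Sol}$ is not a singleton, they can be chosen so that, in addition, neither $\{a_n\}$ nor $\{b_n\}$ converges weakly.*

**Proof.** By translation, assume $q=0$. Put $m=\kappa^{-1/2}$ and $M=\kappa^{1/2}$. Multiplying $f,\lambda_0,\alpha$ by a common positive factor does not change the iterates, so we may assume $\sigma=m$. Write $\lambda=\lambda_0$.

Since $\varphi(\kappa)<\rho(A)$, there is $\kappa_0\in[1,\kappa)$ such that $c=\varphi(\kappa_0)$ satisfies $\int_1^\infty d_A(c,t)\,dt<\infty$. Fix $\varepsilon\in(0,1]$ with $(1+\varepsilon)\sqrt{\kappa_0}<M$. The constants below do not depend on $\delta$, which will be taken small.

*Step 1: the frequencies.* Since $\sum_j2^jd_A(c,2^j)<\infty$, there are $(c,2^j)$-test vectors $z^j$, for $j\ge j_0$, with $\sum_j2^je(z^j)<\infty$. In particular, $2^{-j}\le\|Az^j\|\to0$.

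Let $j_{k+1}$ maximize $\|Az^j\|$ over $j>j_k$, and put $z_k=z^{j_k}$ for $k\ge1$. Then $\|Az_k\|$ is nonincreasing and $\|Az_{k+1}\|\ge2^{-j_k-1}$. Hence $\sum_ke(z_k)/\|Az_{k+1}\|<\infty$.

Replacing $z_k$ by its conjugate if necessary, assume $\operatorname{Im}(Az_k,z_k)\ge0$. Put

$$c_k=\frac{|(Az_k,z_k)|}{\|Az_k\|}\in[c,1],\qquad\zeta_k=\frac{\lambda(Az_k,z_k)}{c_k},\qquad w_k=\frac{\lambda Az_k}{\zeta_k}.$$

Then $|\zeta_k|=\lambda\|Az_k\|$, $\|w_k\|=1$ and $(w_k,z_k)=c_k$. After we discard finitely many terms, (12) holds and Lemma 4 applies.

*Step 2: a model orbit.* There is a self-adjoint $Q_k$ on $H_{\mathbb C}$ with $Q_kw_k=z_k$ and spectrum in $[\kappa_0^{-1/2},\kappa_0^{1/2}]$. If $c_k=1$, take the identity. Otherwise write $c_k=\sin2\vartheta$ with $0<\vartheta<\pi/4$. In a suitable orthonormal basis of their span, $w_k=(\cos\vartheta,\sin\vartheta)$ and $z_k=(\sin\vartheta,\cos\vartheta)$. Take $\operatorname{diag}(\tan\vartheta,\cot\vartheta)$ on this span and the identity on its orthogonal complement. The spectral bound holds because $\varphi(\cot^2\vartheta)=c_k\ge\varphi(\kappa_0)$.

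On the real Hilbert space $\bigoplus_kL^2(I;H_{\mathbb C})$, let $A$ act pointwise and let $Q=\bigoplus_k\nu Q_k$. The spectrum of $Q$ lies in $[\kappa_0^{-1/2},(1+\varepsilon)\kappa_0^{1/2}]\subset(m,M)$. Define

$$\mathbf u_n=\big(c_k^{-1/2}y_k(n)w_k\big)_k,\qquad\mathbf v_n=\big(c_k^{-1/2}V_k(n)w_k\big)_k,\qquad\mathbf b_n=\big(c_k^{-1/2}X_k(n)z_k\big)_k.$$

These vectors have norms at most $K$, and (14) gives

$$\mathbf u_{n+1}=\mathbf u_n-\lambda A\mathbf b_n,\qquad\mathbf v_{n+1}=\mathbf u_{n+1}-\lambda A\mathbf b_n. \tag{18}$$

The vector $\mathbf g_n=\mathbf b_n-Q\mathbf v_n$ has components $c_k^{-1/2}E_k(n)z_k$. Hence $\langle\mathbf g_l,\mathbf v_n\rangle=\langle E(l),V(n)\rangle$ for all $l,n$.

Put $h_n=\frac12\langle Q\mathbf v_n,\mathbf v_n\rangle+G_n$. For $l\ne n$, let $\xi=\mathbf v_n-\mathbf v_l$ and $D=D(l,n)$. Lemma 4 gives $\gamma D\le\|\xi\|\le KD$ and

$$h_n-h_l-\langle\mathbf b_l,\xi\rangle=\tfrac12\langle Q\xi,\xi\rangle+O(\delta D^2),\qquad\|\mathbf b_n-\mathbf b_l-Q\xi\|\le K\delta D.$$

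So, for small $\delta$, the quantity (6) formed from $(\mathbf v_n,\mathbf b_n,h_n)$ satisfies

$$\mathcal S(l,n)=\frac{\langle(Q-m)(M-Q)\xi,\xi\rangle}{2(M-m)}+O(\delta D^2)\ge\gamma_1D^2, \tag{19}$$

where $\gamma_1>0$ does not depend on $\delta$.

*Step 3: moving the orbit into $H$.* For each $k$, only finitely many of the functions $y_k(n)$, $n\ge-1$, are nonzero. Choose an orthonormal basis of their complex span, expand the $k$th components of $\mathbf u_n,\mathbf v_n,\mathbf b_n$ in it, and split the coefficients into real and imaginary parts.

The three vectors then become finitely supported sequences in a Hilbert sum $\bigoplus_{i\ge1}P_{k(i)}$. Here $P_k\subset H$ is the real span of the real and imaginary parts of $z_k$ and $w_k$, and the block index $k(i)$ is nondecreasing. Inner products are preserved, (18) holds in each coordinate, and the coordinates of $\mathbf v_n$ lie in $\operatorname{ran}A$.

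Each $P_k$ is finite-dimensional. Passing inductively to a subsequence of the isometries in Definition 3, we may therefore assume

$$|\langle U_ix,U_{i'}x'\rangle|\le\delta\,4^{-i}\omega_{k(i)+1}^2\|x\|\|x'\|\qquad(i'<i,\ x\in P_{k(i)},\ x'\in P_{k(i')}).$$

Put $W\xi=\sum_iU_i\xi_i$. Since $4^{-\max\{i,i'\}}\le2^{-i}2^{-i'}$, any $\xi,\xi'$ supported in blocks of index at least $k$ satisfy

$$|\langle W\xi,W\xi'\rangle-\langle\xi,\xi'\rangle|\le\delta\omega_{k+1}^2\|\xi\|\|\xi'\|. \tag{20}$$

In particular, $W$ extends to the Hilbert sum, with $\frac12\|\xi\|\le\|W\xi\|\le2\|\xi\|$.

Choose $x_\circ\in\ker A$ of norm $\delta$, or $x_\circ=0$ if $A$ is injective. Set

$$u_n=W\mathbf u_n,\qquad v_n=W\mathbf v_n,\qquad b_n=W\mathbf b_n+\tau_nx_\circ,\qquad\tau_n=\sum_k(-1)^kr_k(n)^2.$$

Since the $U_i$ commute with $A$, these vectors also satisfy (18), and $v_n\perp\ker A$.

Let $\min\{l,n\}$ lie in stage $k$, so that $D\ge\omega_{k+1}$. By (20), applying $W$ changes $\mathcal S(l,n)$ by $O(\delta D^2)$. By (13), $|\tau_n-\tau_l|\le KD$. Adding $\tau_nx_\circ$ affects only the last term of (6), again by $O(\delta D^2)$. Thus (19) shows that $(v_n,b_n,h_n)$ satisfies (6) for small $\delta$.

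*Step 4: the kernel.* The $v_n$ are distinct by Lemma 4(a). Let $h$ be given by Lemma 1, and put $f=h^*$ and $a_n=\nabla h(u_n)$. Since $mM=1$, we have $f\in\mathcal K(m,\kappa)$. Also $\nabla f(a_n)=u_n$ and $\nabla f(b_n)=v_n$. So (18) says that $(a_n,b_n)$ is generated by BPMFS.

For BPMSAS, note that $D(n,n+1)=\omega_kr_k(n)+\omega_{k+1}$ in stage $k$. Hence $D(n,n+1)\le2D(n-1,n)$ for $n\ge1$. Since $\lambda Ab_n=u_{n+1}-v_{n+1}$, Lemma 4 gives

$$\lambda\|A(b_n-b_{n-1})\|\le K\delta D(n-1,n),\qquad\|b_n-b_{n-1}\|\ge m\|v_n-v_{n-1}\|\ge\tfrac12m\gamma D(n-1,n).$$

For small $\delta$, rule (8) therefore never reduces the stepsize, and BPMSAS generates the same sequences.

By Lemma 4(d), $\|a_n-b_n\|\le M\|u_n-v_n\|\to0$. By Lemma 4(d) and (20),

$$\langle b_n,v_n\rangle=\langle X(n),V(n)\rangle+O(\delta)=\bar\nu+O(\delta)\ge\tfrac12.$$

As the $v_n$ are bounded and orthogonal to $\mathrm{Sol}=\ker A$, the distance from $b_n$ to $\mathrm{Sol}$ has a positive lower bound.

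Finally, $\mathbf b_n$ is bounded and is supported in blocks $k$ and $k+1$ during stage $k$. Hence $W\mathbf b_n\rightharpoonup0$. Since $\tau_{t_k}=(-1)^k$, both $x_\circ$ and $-x_\circ$ are weak cluster points of $\{b_n\}$ and of $\{a_n\}$. $\square$

**Remark 1.** The operator and kernel in Theorem 2 satisfy Assumption 1 of [7], and the stepsize parameters may be arbitrarily small. The stopping tests of [7] are never met, because $Fb_n\ne0$. Together with the examples below, this shows that Theorems 1 and 2 of [7] do not hold as stated. Uniqueness of the weak cluster point is derived there from an Opial-type inequality [7, Lemma 1], which is valid for weakly sequentially continuous $\nabla f$ but not in general.

**Remark 2.** Theorem 2 also holds for scheme (2) on any closed convex $C$ with a zero of $F$ in its interior. Translate that zero to the origin and replace $f$ by $s^2f(\cdot/s)$. The orbit is multiplied by $s$, so the projections are inactive for small $s>0$.

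**Remark 3.** Every $A$ has a shift-invariant version with the same threshold, namely $\tilde A=A\oplus0\oplus A\oplus0\oplus\cdots$. Clearly $\rho(\tilde A)\ge\rho(A)$.

Conversely, let $z$ be a $(c,t)$-test vector of $\tilde A$. Put $\omega=\|\tilde Az\|$, take $0<c'<c$, and let $\eta=(c-c')/2$. The components of $z$ that do not normalize to $(c',1/(\eta\omega))$-test vectors of a copy of $A$ contribute at most $(c'+\eta)\omega$ to $|(\tilde Az,z)|$. The others contribute at least $\eta\omega$, so their squared norms sum to at least $\eta^2$. Hence $d_{\tilde A}(c,t)\ge\eta^2d_A(c',t/\eta)$, and $\rho(\tilde A)=\rho(A)$.

## 4. Examples

**Example 1 (least squares and closed range).** Suppose that $|(Az,z)|\le K\operatorname{Re}(Az,z)$ on $H_{\mathbb C}$, as for a least squares operator $A=B^*B$. Then every $(c,t)$-test vector has $e(z)\ge c/(Kt)$, so $\rho(A)=0$.

Suppose instead that $A$ has closed range. The component of a test vector orthogonal to $\ker A$ has norm at least $c$. So $\|Az\|$ is bounded below independently of $t$, and again $\rho(A)=0$. In both cases Theorem 1 applies to every admissible kernel.

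**Example 2 (normal operators).** Let $A$ be normal, with spectrum $\operatorname{sp}A$, and put

$$d^0(t)=\inf\big(\{1\}\cup\{\operatorname{Re}\zeta+|\zeta|^2:\zeta\in\operatorname{sp}A,\ |\zeta|\ge1/t\}\big).$$

Then, for $0<c<1$,

$$\tfrac{c^2}4\,d^0(2t/c)\le d_A(c,t)\le d^0(t/2).$$

Approximate eigenvectors give the upper bound. For the lower bound, let $z$ be a test vector and let $P$ be the spectral projection for $\{|\zeta|\ge c\|Az\|/2\}$. Then $|(Az,Pz)|\ge c\|Az\|/2$, so $\|Pz\|\ge c/2$. The spectral theorem gives $e(z)\ge\|Pz\|^2d^0(2t/c)$.

Consequently $\kappa_A=1$ if $\int_1^\infty d^0(t)\,dt<\infty$, and $\kappa_A=\infty$ otherwise.

**Example 3 (bilinear games).** The game $\min_x\max_y\langle Bx,y\rangle$ has the skew-adjoint operator $A(x,y)=(B^*y,-Bx)$. Kernels are functions on the product space. Let $\Sigma$ be the spectrum of $(A^*A)^{1/2}$. In view of Example 1, assume that $0$ is an accumulation point of $\Sigma$.

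After the substitution $s=1/t$, the test in Example 2 asks whether the following quantity is finite:

$$\int_0^{\|A\|}\frac{\min\{\omega^2:\omega\in\Sigma,\ \omega\ge s\}}{s^2}\,ds=\|A\|+\sum_{(a,b)}\frac{(b-a)^2}a.$$

The sum runs over the gaps of $\Sigma$, that is, the components $(a,b)$ of $[0,\|A\|]\setminus\Sigma$. Thus

$$\kappa_A=1\ \text{ if }\ \sum_{(a,b)}\frac{(b-a)^2}a<\infty,\qquad\kappa_A=\infty\ \text{ otherwise}.$$

For the difference filter $(Bx)_j=x_j-x_{j-1}$ on $\ell^2(\mathbb Z)$, we have $\Sigma=[0,2]$. Norm convergence therefore fails for some kernels with condition number arbitrarily close to $1$.

Next, let $\beta>1$. Let $B$ be a filter whose even frequency response equals $\exp(-\beta^k)$ on the $k$th of a sequence of disjoint bands and vanishes on the remaining set, which has positive measure. The terms of the series are asymptotic to $\exp((\beta-2)\beta^k)$.

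- If $\beta\ge2$, both algorithms converge in norm under (S) for every admissible kernel.
- If $1<\beta<2$, some kernels with condition number arbitrarily close to $1$ destroy even weak convergence.

After normalization, all these operators $A$ have the numerical range $i[-1,1]$. So the ordinary numerical range cannot decide the question.

**Example 4 (a filter with a prescribed threshold).** Let $\tau>0$. Define a real filter $A$ on $\ell^2(\mathbb Z;\mathbb R^2)$ by the frequency response

$$\hat A(\vartheta)=\vartheta B\ \ (0\le\vartheta\le1),\qquad\hat A(\vartheta)=0\ \ (1<\vartheta\le\pi),\qquad B=\begin{pmatrix}i&-\tau\\\tau&1\end{pmatrix},$$

with $\hat A(-\vartheta)=\overline{\hat A(\vartheta)}$. It is monotone because $\operatorname{Re}(B\xi,\xi)=|\xi_2|^2$. We claim that $\rho(A)=\rho_0:=(1+\tau^2)^{-1/2}$.

Let $\rho_0<c'<c\le1$. On the unit sphere of $\mathbb C^2$, the strict inequality $|(B\xi,\xi)|<c'\|B\xi\|$ holds where $\xi_2=0$. By compactness and homogeneity, there is $K$ such that

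$$|(B\xi,\xi)|\le c'\|B\xi\|\|\xi\|+K|\xi_2|^2\qquad\text{for all }\xi\in\mathbb C^2.$$

The same holds for $\overline B$. Integrating over frequencies gives $|(Az,z)|\le c'\|Az\|\|z\|+K\operatorname{Re}(Az,z)$. So every $(c,t)$-test vector has $e(z)\ge(c-c')/(Kt)$, and $\rho(A)\le\rho_0$.

Conversely, let $t>2$. Take unit signals $z$ in the first channel whose Fourier transforms concentrate at $\vartheta=2/t$. Then $\operatorname{Re}(Az,z)=0$, $|(Az,z)|\to2/t$ and $\|Az\|\to2/(\rho_0t)$. Hence $d_A(c,t)\le4/(\rho_0t)^2$ for $c<\rho_0$, which proves the claim.

By (3),

$$\kappa_A=\big(\tau+\sqrt{1+\tau^2}\big)^2,$$

and this takes every value in $(1,\infty)$. For instance, let $\tau=3/4$. Under (S), both algorithms converge in norm for every kernel with condition number below $4$. For each $\kappa>4$ and each stepsize, some kernel in $\mathcal K(\sigma,\kappa)$ produces an orbit with no weak limit.

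## 5. Conclusions

For solvable unconstrained problems with a shift-invariant bounded linear monotone operator, $\kappa_A$ is the exact threshold on the condition number of the kernel in the two Bregman–Popov algorithms. Below it, the weak convergence stated in [7] improves to norm convergence, with no weak continuity assumption on $\nabla f$. Above it, no stepsize guarantees norm convergence for all kernels, nor weak convergence when the solution is not unique.

We have not decided the boundary case $\kappa=\kappa_A$. For operators that are not shift-invariant, such as nonzero compact ones, we prove only that $\kappa_A$ is a lower bound for the threshold. The kernels in Theorem 2 depend on the stepsize parameters, and we do not claim that they are twice differentiable or separable. Extending Theorem 1 to problems with active constraints is also left open.
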